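\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{corollary}[de]{Corollary}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\open}{\mathfrak{O}}
\newcommand{\act}{{\rm active}}
\newcommand{\con}{{\rm const}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}
\title{Location problems with cutoff: one slope per call}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller, Sch\"obel and Schuhmacher showed that the Weber problem for $n$ points, with distances cut off at $C$, can be solved for all $C>0$ at once by $\mathcal{O}(n)$ calls of a solver for a single cutoff. We give a short proof. The optimal value is a minimum of lines with slopes $0,\ldots,n$, and a single inequality shows that every call settles one of these slopes. The argument uses neither tangents nor a subdivision into intervals, and it applies equally to several cutoffs.

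We also give short proofs of their criteria for ignoring the cutoff and of the quadratic bound on the number of Weber problems needed in the plane.
\end{abstract}

\parindent 0cm
\parskip 0.5em

\section{Introduction}

Let $\cA$ consist of $n$ points in $\R^k$, let $d$ be a metric and let $q\geq 1$. We are interested in the function
\[
  g(C):=\inf_{x\in\R^k}\ \sum_{a\in\cA}\min\{d(x,a)^q,C\},\qquad C\geq 0 .
\]
It is the cost of the best location for a facility when every customer may pay a flat price $C$ instead of travelling. Whoever sets that price needs to know the whole function.

The paper \cite{MSS22} of M\"uller, Sch\"obel and Schuhmacher culminates in the following result, which we take as its main theorem (Theorems~30 and~31 there). \emph{The function $g$ is continuous, non-decreasing and concave. If the problem for one cutoff can be solved in $h_C(n)$ time, then $g$ and optimal locations for all cutoffs can be computed in $\mathcal{O}(n\cdot h_C(n))$ time}, with at most $n-1$ calls of the solver.

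The proof in \cite{MSS22} relates optimal solutions to Weber problems on subsets, analyzes the cost of a fixed location as a function of $C$, transfers the findings to $g$, and then shows that a search between neighboring tangents misses no piece of $g$. Our proof rests on one observation. Suppose that $u\geq g$ and that $C$ maximizes $u(C)-jC$. If $g(C)=u(C)$, then no line of slope $j$ that lies above $g$ can improve $u$ anywhere. If $g(C)<u(C)$, then the solver has just found a line that does improve $u$. In both cases one slope is dealt with for good.

Section~\ref{sec:problems} fixes the notation and discusses earlier work. Section~\ref{sec:structure} writes $g$ as a minimum of lines, and Section~\ref{sec:sensitivity} proves the main theorem. The next two sections are not needed for it. They treat the other theorems of \cite{MSS22}: the comparison with the Weber problem in Section~\ref{sec:compare} and the planar problem in Section~\ref{sec:plane}. We close with an outlook. No result from the literature is used in the proofs.

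\section{The barycenter problem and its extensions}\label{sec:problems}

Throughout, $\cA=\{a_1,\ldots,a_n\}$ with $n\geq2$. Points may coincide and are then counted with multiplicity. In running times, an arithmetic operation or the evaluation of a distance is one step. A solver has to read its input and hence takes at least $n$ steps.

\subsubsection*{(Bar): The problem without cutoff}
For $A\subseteq\cA$ we put
\[
  f(x,A):=\sum_{a\in A}d(x,a)^q,\qquad w(A):=\inf_{x\in\R^k}f(x,A).
\]
A minimizer is a \emph{barycenter} of $A$. The Weber problem (Bar) asks for a barycenter of $\cA$. Its optimal value is $\cZ^*=w(\cA)$ and its solution set is $\cX^*$.

\subsubsection*{(Bar$_C$) and (Bar$_{C,\alpha}$): Cutoff and empty barycenter}
Problem (Bar$_C$) is to minimize $f_C(x):=\sum_{a\in\cA}\min\{d(x,a)^q,C\}$. Its optimal value is $\cZ_C^*=g(C)$ and its solution set is $\cX^*_C$. As in \cite{MSS22}, (Bar) counts as the case $C=\infty$. For $C=0$ every point is optimal. In (Bar$_{C,\alpha}$) one may also build no facility, at cost $\alpha nC$. Its optimal value $\min\{g(C),\alpha nC\}$ is known as soon as $g$ is.

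For a fixed cutoff in the plane, Drezner, Mehrez and Wesolowsky \cite{DMW91} reduce the problem to $\mathcal{O}(n^2)$ Weber problems. Their enumeration was later corrected, in particular for degenerate intersections of circles \cite{AHL12,Ven20,Rig22}. The underlying minimization over subsets, which is our Lemma~\ref{lem:lines}(i), is standard; see also \cite{LJ19} for general truncated convex functions.

\subsubsection*{The problem for all cutoffs}
Algorithm~4 of \cite{MSS22} is a version of the Eisner--Severance method \cite{ES76}, which is surveyed in \cite{NRTW25}. The closest analysis we know is that of Haynes, Eckley and Fearnhead \cite{HEF14} for penalized changepoint problems. They also write the value function as a minimum of lines with integer slopes and obtain the same kind of bound on the number of calls. Their proof uses the monotonicity of the optimal slope, a three-part theorem on parameter intervals, and an induction over the splitting of these intervals.

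We replace these steps by the alternative ``discard the candidate or find a new line''. It is borrowed from the methods of Lark (see \cite{Whi91}) and Clarkson \cite{Cla94} for removing redundant members from an explicit list of linear functions or inequalities. In our problem the list is not available, since its intercepts are unknown. What we add is the observation that this does not matter: the point at which a candidate is tested depends only on its slope.

\section{Exploiting the subset structure of Bar$_C$}\label{sec:structure}

\begin{de}
For $x\in\R^k$ let $\act_C(x):=\{a\in\cA: d(x,a)^q\leq C\}$ and $\con_C(x):=\cA\setminus\act_C(x)$. For $j=0,\ldots,n$ let
\[
  t_j:=\min\{w(A): A\subseteq\cA,\ |\cA\setminus A|=j\},\qquad L_j(C):=t_j+jC .
\]
\end{de}

Thus $t_j$ is the optimal cost if $j$ points may be left out. We have $t_0=\cZ^*$ and $t_{n-1}=t_n=0$.

\begin{lemma}\label{lem:lines}
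Let $C\geq0$.
\begin{itemize}
\item[(i)] $\displaystyle g(C)=\min_{A\subseteq\cA}\bigl(w(A)+C\,|\cA\setminus A|\bigr)=\min_{0\leq j\leq n}L_j(C)$.
\item[(ii)] If $x\in\cX^*_C$ and $m=|\con_C(x)|$, then $g(C)=L_m(C)$, and $f_{C'}(x)\leq L_m(C')$ for all $C'\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Every point pays the cheaper of two prices, so
\begin{equation}\label{eq:subsets}
  f_C(x)=\min_{A\subseteq\cA}\bigl(f(x,A)+C\,|\cA\setminus A|\bigr),
\end{equation}
and $A=\act_C(x)$ attains the minimum. Taking the infimum over $x$ gives (i). In (ii), this set $A$ satisfies $g(C)=f(x,A)+mC\geq t_m+mC\geq g(C)$. Hence $g(C)=L_m(C)$ and $f(x,A)=t_m$, and \eqref{eq:subsets} for $C'$ gives the last claim.
\end{proof}

One call of the solver therefore reveals one of the lines: $L_m$ is the line of slope $m$ through the point $(C,g(C))$.

\section{Sensitivity analysis w.r.t.\ $C$}\label{sec:sensitivity}

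Algorithm~\ref{algo} maintains the minimum $u$ of the lines found so far and a set $\open$ of \emph{open} slopes. The maximum in line~4 exists because $u\leq t_0$ and $j\geq1$. It is attained at $0$ or at a kink of $u$.

\begin{algorithm}[ht]
\caption{Solving (Bar$_C$) for all $C$}\label{algo}
\Input{The set $\cA$}
\Output{The function $g$ and an optimal location for each of its linear pieces}
Solve (Bar) to obtain $x_0\in\cX^*$ and $t_0$, and set $x_{n-1}\leftarrow a_1$\;
$u\leftarrow\min\{L_0,L_{n-1}\}$, \ $\open\leftarrow\{1,\ldots,n-2\}$\;
\While{$\open\neq\emptyset$}{
  Choose any $j\in\open$ and any $C\geq0$ maximizing $u(C)-jC$\;
  Solve (Bar$_C$) to obtain $x\in\cX^*_C$ and $g(C)$, and set $m\leftarrow|\con_C(x)|$\;
  \eIf{$g(C)=u(C)$}{
    $\open\leftarrow\open\setminus\{j\}$\;
  }{
    $u\leftarrow\min\{u,L_m\}$, \ $x_m\leftarrow x$, \ $\open\leftarrow\open\setminus\{m\}$\;
  }
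}
\Return{$u$ and the stored points $x_m$}
\end{algorithm}

\begin{theo}\label{thm:main}
For every metric $d$ and every $q\geq1$, the function $g$ is continuous, non-decreasing, concave and piecewise linear with at most $n$ pieces.

Suppose that (Bar$_C$) can be solved in $h_C(n)$ time for any given cutoff. Then Algorithm~\ref{algo} computes $g$ with at most $n-1$ calls of the solver and in $\mathcal{O}(n\cdot h_C(n))$ time. On the piece of slope $m$ the point $x_m$ is optimal.
\end{theo}

\begin{proof}
Since $L_n\geq L_{n-1}$, Lemma~\ref{lem:lines}(i) shows that $g$ is the minimum of $n$ non-decreasing lines. This is the first assertion.

\emph{Correctness.} We show that each pass of the loop removes an element of $\open$ and preserves the invariant
\begin{equation}\label{eq:inv}
  g\leq u\leq L_i\qquad\text{for all } i\in\{0,\ldots,n\}\setminus\open ,
\end{equation}
which holds at the start.
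\begin{itemize}
\item If $g(C)=u(C)$, the choice of $C$ gives, for all $C'\geq0$,
\[
  u(C')-jC'\ \leq\ u(C)-jC\ =\ g(C)-jC\ \leq\ t_j .
\]
So $u\leq L_j$, and $j$ may be removed.
\item If $g(C)<u(C)$, then $L_m(C)<u(C)$ by Lemma~\ref{lem:lines}(ii), so $m\in\open$ by \eqref{eq:inv}. After the update we have $g\leq u\leq L_m$, and $m$ may be removed.
\end{itemize}
After $n-2$ passes $\open$ is empty, and \eqref{eq:inv} reads $g\leq u\leq\min_iL_i=g$. Each stored point satisfies $f_C(x_m)\leq L_m(C)$ for all $C$, by Lemma~\ref{lem:lines}(ii) or, for $x_0$ and $x_{n-1}$, directly. So it is optimal wherever $L_m=g$.

\emph{Runtime.} There is one call in line~1 and one per pass. We store $u$ as the list of its at most $n$ pieces, so the remaining work in a pass takes $\mathcal{O}(n)$ steps.
\end{proof}

\begin{remark}
A solver for finite cutoffs is enough. For $C>f(a_1,\cA)$ we have $g(C)<C$, so an optimal $x$ cuts off no point. Then $m=0$ in Lemma~\ref{lem:lines}(ii), and $x$ solves (Bar).
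\end{remark}

\begin{example}
Take the points $0,\,0.5,\,5,\,6,\,7$ on the real line with $q=1$, as in \cite[Example~7]{MSS22}. We start with $u=\min\{12.5,\,4C\}$. For $j=1$ we call the solver at $C=3.125$ and find $L_2=2+2C$. For $j=1$ again we call it at $C=5.25$, where $g=u$. Slope $1$ is discarded although $t_1$ is never computed. For $j=3$ we call it at $C=1$ and find $L_3=0.5+3C$. Hence $g(C)=\min\{4C,\ 0.5+3C,\ 2+2C,\ 12.5\}$.
\end{example}

\subsubsection*{The algorithm of \cite{MSS22} as a special case}

Algorithm~4 of \cite{MSS22} has the same start and uses one particular rule in line~4. It takes the smallest open slope and the nearest stored slopes $i<i'$ on either side of it, and calls the solver at the intersection $(C,y)$ of $L_i$ and $L_{i'}$. If $g(C)=y$, it discards all slopes between $i$ and $i'$. Otherwise it stores $L_m$. In the end it reports the intersections of neighboring stored lines.

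\begin{corollary}
Algorithm~4 of \cite{MSS22} computes $g$ in $\mathcal{O}(n\cdot h_C(n))$ time.
\end{corollary}

\begin{proof}
Each stored line $L_s$ touches $g$, and hence $u$, at some $c_s\geq0$; here $c_{n-1}=0$ and $c_0=t_0$. For neighbors $i<i'$, the increasing function $L_{i'}-L_i$ is $\leq0$ at $c_{i'}$ and $\geq0$ at $c_i$, so $c_{i'}\leq C\leq c_i$. Stored lines of slope less than $i$ are $\geq L_i$ to the left of $c_i$, and those of slope greater than $i'$ are $\geq L_{i'}$ to the right of $c_{i'}$. Thus $u(C)=y$.

As $u\leq\min\{L_i,L_{i'}\}$, this $C$ maximizes $u(C)-jC$ for every $j$ between $i$ and $i'$. So each pass is a pass of Algorithm~\ref{algo}, or several passes with the same $C$, and Theorem~\ref{thm:main} applies. The reported points lie on $u=g$, which by concavity follows the stored lines from one to the next.
\end{proof}

\section{Comparing Bar$_C$ with Bar}\label{sec:compare}

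Lemma~\ref{lem:lines} also tells us when the cutoff can be ignored. Part (ii) below is Theorem~16 of \cite{MSS22}, without its restriction to $\ell_p$-norms for $q>1$. Part (iii) contains Theorems~17 and~13 there. The convexity of balls in (a) holds for all norms and is used tacitly in the original proof.

\begin{theo}
Let $C>0$ and $r:=\sqrt[q]{C}$.
\begin{itemize}
\item[(i)] $\cZ^*_C=\cZ^*$ if and only if $C\geq\max_{1\leq j\leq n}(t_0-t_j)/j$. In this case $\cX^*\subseteq\cX^*_C$.
\item[(ii)] If $\diam(\cA)>2r$, then $\cZ^*_C<\cZ^*$.
\item[(iii)] $\cZ^*_C=\cZ^*$ holds in each of the following cases:
\begin{itemize}
\item[(a)] $d$ has convex balls, $\diam(\cA)\leq r$, and every nonempty $A\subseteq\cA$ has a barycenter in $\conv(A)$;
\item[(b)] some ball of radius at most $r/2$ contains a barycenter of every nonempty $A\subseteq\cA$.
\end{itemize}
\end{itemize}
\end{theo}

\begin{proof}
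ad (i): The condition says that $L_0(C)\leq L_j(C)$ for all $j$. If it holds, $x\in\cX^*$ satisfies $f_C(x)\leq\cZ^*=\cZ_C^*$.

ad (ii): Every $x$ has distance at least $\diam(\cA)/2$ from some point of $\cA$. Hence $\cZ^*-\cZ^*_C\geq(\diam(\cA)/2)^q-C>0$.

ad (iii): Every nonempty $A$ has a barycenter $x_A$ within distance $r$ of all points of $\cA$. In (a) this holds because the ball of radius $r$ around any $a\in\cA$ contains $\conv(\cA)$. In (b) the given ball contains $\cA$, as the singletons show. Therefore $w(A)+C\,|\cA\setminus A|\geq f(x_A,\cA)\geq\cZ^*$. So $L_j(C)\geq L_0(C)$ for all $j<n$, and then also for $j=n$.
\end{proof}

\section{Solving Bar$_C$ in the plane}\label{sec:plane}

Now let $k=2$, let $d$ be derived from any norm, and fix $r=\sqrt[q]{C}>0$. We prove the time bound of Theorems~6, 9 and~20 of \cite{MSS22} for a modified enumeration. The one printed there intersects two circles in two points, whereas circles of a general norm may share segments. Our count is the usual one for translates of a convex set, cf.\ \cite{KLPS86}. Using half-open discs lets us treat degenerate positions along with all others.

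The closed ball of radius $r$ around $a$ has the form $\{(s,y): y\in I_a,\ \lambda_a(y)\leq s\leq\rho_a(y)\}$ with an interval $I_a$, a convex function $\lambda_a$ and a concave function $\rho_a$. Let $D_a$ be the part of it with $s<\rho_a(y)$, and let $A(x):=\{a\in\cA:x\in D_a\}$.

\begin{lemma}\label{lem:count}
There are at most $2n(4n+1)$ different nonempty sets $A(x)$.
\end{lemma}

\begin{proof}
Let $A(x)\neq\emptyset$. The sets $D_b$ meet the horizontal line through $x$ in intervals that are closed on the left and open on the right. So we can move $x$ to the nearest end point at or to the left of it without changing $A(x)$. Then $x=(\gamma(y),y)$, where $\gamma$ is one of the $2n$ functions $\lambda_a,\rho_a$.

Such a point lies in $D_b$ if and only if
\[
  y\in I_a\cap I_b,\qquad \lambda_b(y)-\gamma(y)\leq0,\qquad \gamma(y)-\rho_b(y)<0 .
\]
One of the two differences is a convex minus a concave function, hence convex. The other is a difference of two translates of a convex or concave function, hence monotone. So these $y$ form an interval. For fixed $\gamma$, the $n$ intervals cut the line into at most $4n+1$ end points and gaps, and $A(x)$ is constant on each.
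\end{proof}

As in \cite{MSS22}, elementary operations on two circles take constant time. For us these are evaluating $\lambda_a,\rho_a$ and finding the end points of the above intervals.

\begin{theo}
Suppose that (Bar) can be solved in $h(n)$ time for up to $n$ points. Then (Bar$_C$) and (Bar$_{C,\alpha}$) can be solved in $\mathcal{O}(n^2\cdot h(n))$ time.
\end{theo}

\begin{proof}
The function $f_C$ is continuous and equals its maximum $nC$ outside a bounded set, so it has a minimizer $x$. Since $D_a$ lies between the open and the closed ball around $a$, the set $A(x)$ attains the minimum in \eqref{eq:subsets}, and hence also the one in Lemma~\ref{lem:lines}(i). It is nonempty because $g(C)\leq(n-1)C$.

We sort the end points along each of the $2n$ curves and list the sets of Lemma~\ref{lem:count} in $\mathcal{O}(n)$ time each. For each set $A$ we solve (Bar), and we keep the one with the least value $w(A)+C\,|\cA\setminus A|$. By \eqref{eq:subsets} its barycenter solves (Bar$_C$). A comparison with $\alpha nC$ solves (Bar$_{C,\alpha}$).
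\end{proof}

\begin{remark}
The pruning rule of \cite{MSS22} can be kept. Let $z$ be the best value so far, which for (Bar$_{C,\alpha}$) is initially $\alpha nC$. Suppose that every listed set of value less than $z$ is contained in $\mathcal{B}\subseteq\cA$, and that $m$ points of $\mathcal{B}$ lie within distance $2r$ of $a$. Such a set containing $a$ has at most $m$ elements, and so its value is at least $(n-m)C$. If $(n-m)C\geq z$, we may therefore delete $a$ from $\mathcal{B}$ and skip all sets containing it.
\end{remark}

\section{Discussion and outlook}

We have derived the main theorem of \cite{MSS22}, with the same number of calls, from Lemma~\ref{lem:lines} and the invariant \eqref{eq:inv}.

The correctness proof does not use that $C$ is one-dimensional. Suppose that $\cA$ is divided into groups of sizes $n_1,\ldots,n_p$, each with its own cutoff, and that the vector $C$ ranges over a box $[0,M]^p$. Let $j$ and $m$ count the omitted points in each group, and read $jC$ as a scalar product. Start with $u\equiv\infty$, all vectors $j$ open and an arbitrary first $C$. Then Lemma~\ref{lem:lines} and the two cases in the proof of Theorem~\ref{thm:main} hold word for word. So $g$ is determined on the box by at most $\prod_i(n_i+1)$ calls of a solver for this problem, and line~4 becomes a linear program in $p+1$ variables.

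For a single cutoff in the plane, Sections~\ref{sec:sensitivity} and~\ref{sec:plane} together give the whole function $g$ in $\mathcal{O}(n^3\cdot h(n))$ time. It would be interesting to know whether this can be lowered by sharing work between the calls.

\begin{thebibliography}{NRTW25}

\bibitem[AHL12]{AHL12}
D.~Aloise, P.~Hansen and L.~Liberti. An improved column generation algorithm for minimum sum-of-squares clustering. \emph{Mathematical Programming} 131, 195--220, 2012.

\bibitem[Cla94]{Cla94}
K.~L. Clarkson. More output-sensitive geometric algorithms. In \emph{Proceedings of the 35th IEEE Symposium on Foundations of Computer Science}, 695--702, 1994.

\bibitem[DMW91]{DMW91}
Z.~Drezner, A.~Mehrez and G.~O. Wesolowsky. The facility location problem with limited distances. \emph{Transportation Science} 25(3), 183--187, 1991.

\bibitem[ES76]{ES76}
M.~J. Eisner and D.~G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{Journal of the ACM} 23(4), 619--635, 1976.

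\bibitem[HEF14]{HEF14}
K.~Haynes, I.~A. Eckley and P.~Fearnhead. Efficient penalty search for multiple changepoint problems. arXiv:1412.3617, 2014.

\bibitem[KLPS86]{KLPS86}
K.~Kedem, R.~Livne, J.~Pach and M.~Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. \emph{Discrete \& Computational Geometry} 1, 59--71, 1986.

\bibitem[LJ19]{LJ19}
T.-Y. Liu and H.~Jiang. Minimizing sum of truncated convex functions and its applications. \emph{Journal of Computational and Graphical Statistics} 28, 2019. arXiv:1608.00236.

\bibitem[MSS22]{MSS22}
R.~M\"uller, A.~Sch\"obel and D.~Schuhmacher. Location problems with cutoff. arXiv:2203.00910, 2022.

\bibitem[NRTW25]{NRTW25}
L.~Nemesch, S.~Ruzika, C.~Thielen and A.~Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

\bibitem[Rig22]{Rig22}
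G.~Righini. A new algorithm for the single source Weber problem with limited distances. \emph{Transportation Science}, 2022. doi:10.1287/trsc.2021.1083.

\bibitem[Ven20]{Ven20}
P.~Venkateshan. A note on ``The facility location problem with limited distances''. \emph{Transportation Science} 54(6), 1439--1445, 2020.

\bibitem[Whi91]{Whi91}
C.~C. White III. A survey of solution techniques for the partially observed Markov decision process. \emph{Annals of Operations Research} 32, 215--230, 1991.

\end{thebibliography}
\end{document}
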